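# Bayes minimax estimation under superharmonic priors: a sharp threshold for spherically symmetric densities with nonincreasing $F/f$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\in\mathbb R^p$, $p\ge3$, have density $f(\|x-\theta\|^2)$ and covariance matrix $\sigma^2I_p$, and let $F(t)=\frac12\int_t^\infty f(u)\,du$. For normal $X$, Stein proved that every superharmonic prior gives a minimax generalized Bayes estimator of $\theta$ under quadratic loss. We determine exactly how far this theorem extends among the densities with $F/f$ nonincreasing. In this class it holds if and only if $\inf F/f\ge\sigma^2/2$. Below the threshold, some finite mixture of translated harmonic priors gives an estimator that is not minimax. By contrast, for every unimodal density of the class, every *spherically symmetric* superharmonic prior gives a minimax estimator, with no lower bound on $F/f$.

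Student densities lie outside the class. For $\nu$ degrees of freedom, we show that Stein's theorem holds if $\nu\ge2+\sqrt{p(3p-2)/2}$. It fails, even for a spherically symmetric prior, if $3\le\nu\le p/C$, where $C$ is an absolute constant.

**AMS 2000 subject classifications:** Primary 62C10, 62C20; secondary 31B05.

**Keywords and phrases:** Bayes estimators, minimax estimators, spherically symmetric distributions, superharmonic priors, multiple shrinkage, Berger class.

## 1. Introduction

Suppose that $X\in\mathbb R^p$, $p\ge3$, has density
$$f(\|x-\theta\|^2),\tag{1.1}$$
where $f$ is known, and that $\theta$ is to be estimated under the loss $\|\delta-\theta\|^2$. Put $Z=X-\theta$, $R=\|Z\|$ and $\mu_j=E[R^j]$. We assume throughout that $\mu_2<\infty$ and write $\sigma^2=\mu_2/p$. The estimator $X$ is minimax with constant risk $\mu_2$. Hence $\delta$ is minimax if and only if
$$d_\theta=E_\theta\|\delta(X)-\theta\|^2-\mu_2\le0\qquad\text{for all }\theta.$$

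Let $F(t)=\frac12\int_t^\infty f(u)\,du$. In convolutions and in integrals over $\mathbb R^p$, the letters $f$ and $F$ stand for $z\mapsto f(\|z\|^2)$ and $z\mapsto F(\|z\|^2)$. The generalized Bayes estimator for a prior density $\pi$ is (see [7, 9])
$$\delta_\pi(X)=X+g(X),\qquad g=\frac{\nabla M}{m},\qquad m=f*\pi,\quad M=F*\pi.\tag{1.2}$$

By a *superharmonic prior* we mean a positive superharmonic function on $\mathbb R^p$ that is not identically infinite. Stein [13] showed that, for normal $X$, all these priors give minimax estimators. His theorem requires no symmetry of the prior, and its hypothesis is preserved by mixing. This is the basis of George's [10] estimators that shrink toward several targets at once; see [3] for recent work in the normal case. We say that $f$ has the *Stein property* if $\delta_\pi$ is minimax for every superharmonic prior $\pi$.

The results we know of for nonnormal densities concern special spherically symmetric priors. Maruyama [11] and Fourdrinier, Kortbi and Strawderman [6] treat variance mixtures of normals under mixture priors. Maruyama and Takemura [12] obtain a closed form for $\delta_\pi$ under the harmonic prior $\|\theta\|^{2-p}$ and prove its minimaxity for certain $f$. Fourdrinier and Strawderman [9] and Fourdrinier, Mezoued and Strawderman [7] work in the class of Berger [2], where $\inf F/f>0$, and place conditions on the prior in addition to superharmonicity.

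In [8], Fourdrinier, Mezoued and Strawderman leave the Berger class by adapting the method of Brandwein and Strawderman [4]. They assume that $f$ is unimodal, that is, nonincreasing, and that
$$F/f\ \text{ is nonincreasing on }(0,T),\qquad T=\sup\{t:F(t)>0\}.\tag{M}$$
For $p\ge7$ and regular $f$, they prove minimaxity under $\|\theta\|^{-2k}$ when $k$ is small enough. They leave open the extension to other priors.

We answer that question. In (M) we allow the value $+\infty$, so that (M) covers every log-concave $f$. Write $\ell=\inf_{0<t<T}F(t)/f(t)$. Theorem 4.1 states that, under (M), the Stein property is equivalent to
$$\ell\ge\sigma^2/2.\tag{1.3}$$
Thus, if all superharmonic priors are to be covered, Berger's condition cannot be dropped, and (1.3) gives the exact constant. A bound of this form already occurs among the sufficient conditions of [9], for restricted priors and nondecreasing $F/f$. Theorem 4.2 states that, under (M) and unimodality, every spherically symmetric superharmonic prior gives a minimax estimator, even if $\ell=0$.

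Both positive results come from the pointwise inequality
$$\|g\|^2+\sigma^2\operatorname{div}g\le0.\tag{1.4}$$
For normal $X$ its left side equals $\sigma^4\Delta m/m$. We show that the inequality survives for all superharmonic priors under (M). The negative result comes from perturbing the flat prior by a harmonic polynomial of high degree.

Section 2 gives a minimaxity theorem for spherically symmetric shrinkage estimators. Section 3 establishes (1.4) and related bounds. Section 4 contains the main theorems. Section 5 treats examples, including Student densities, and Section 6 concludes. Technical proofs are in the appendix.

## 2. A minimaxity theorem

Let $B_r$ be the ball of radius $r$ centered at $0$, and let $\omega$ be the area of the unit sphere. For a $C^1$ vector field $W$, the divergence theorem and Fubini's theorem give
$$E[Z\cdot W(Z)]=\int F\operatorname{div}W\,dz\tag{2.1}$$
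whenever both sides converge absolutely. This identity goes back to Berger [2]; see [5, Lemma 3.4]. In particular $\int F\,dz=\sigma^2$. If $g$ is $C^1$ and bounded, with bounded derivatives, the estimator $X+g(X)$ therefore satisfies
$$d_\theta=\int\Big\{f(\|z\|^2)\,\|g(\theta+z)\|^2-2F(\|z\|^2)\,J(\theta+z)\Big\}\,dz,\qquad J=-\operatorname{div}g.\tag{2.2}$$

We measure the departure from normality, where $F=\sigma^2f$, by
$$\psi(r)=\frac1{\omega r^{p-1}}\int_{B_r}(F-\sigma^2f)\,dz.\tag{2.3}$$
The following lemma is proved in Appendix A.1.

**Lemma 2.1.** *Under (M), $f$ is bounded near $0$ and, for all $r>0$,*
$$0\le\psi(r)\le\min\Big(\frac rp,\frac{\sigma^2}r\Big)F(r^2)\le\frac{\sqrt{\mu_2}}p\,F(r^2).$$

By a change of scale, it is enough to state the next result for $\mu_2=1$.

**Theorem 2.1.** *Assume (M) and $\mu_2=1$. Let $g(x)=-\gamma(s)\,x/s$, where $s=\|x\|$, be $C^1$ with bounded derivatives. Suppose that, for all $s>0$,*
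$$0\le\gamma\le\Big(1-\frac2p\Big)\min\Big(s,\frac1s\Big)\qquad\text{and}\qquad J\ge p\,\gamma^2\max\Big(1,\frac1{s^2}\Big).\tag{2.4}$$
*Then $X+g(X)$ is minimax, and it dominates $X$ unless $g\equiv0$.*

*Proof.* Put $h=\|g\|^2=\gamma^2$ and write $x=\theta+re$ with $\|e\|=1$. Let $\langle\cdot\rangle_r$ denote the uniform average over $e$.

Since $\sigma^2=1/p$, we have $f=pF-p\,r^{1-p}(r^{p-1}\psi)'$ almost everywhere. The function $r^{p-1}\psi$ tends to $0$ at $0$ and at infinity. Integrating by parts in $r$ in (2.2) gives
$$d_\theta=p\,\omega\int_0^{\sqrt T}\langle A_{\kappa(r)}\rangle_r\,F(r^2)\,r^{p-1}dr,\qquad A_\kappa=h-\frac2pJ+\kappa\,e\cdot\nabla h,\tag{2.5}$$
where $\kappa(r)=\psi(r)/F(r^2)$. By Lemma 2.1, $0\le\kappa(r)\le\tau/p$ with $\tau=\min(r,1/r)$.

We show that each sphere makes a nonpositive contribution to (2.5). The expression $A_\kappa$ is affine in $\kappa$, and $A_0\le-h$ by (2.4). It remains to treat $\kappa=\tau/p$. Set
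$$c=\frac{e\cdot x}s,\qquad y=-\frac cs,\qquad q=\tau y,\qquad\beta=\max(1,s^{-2}).$$

As $J=\gamma'+(p-1)\gamma/s$, we have $e\cdot\nabla h=2c\gamma J+2(p-1)yh$. Using $\tau c\gamma\le1$ and $J\ge ph\beta$, we get
$$A_{\tau/p}=h-\frac2p(1-\tau c\gamma)J+2\Big(1-\frac1p\Big)qh\le h\Big[1-2\beta+2\tau c\gamma\beta+2\Big(1-\frac1p\Big)q\Big].$$
If $c\le0$, then $q\ge0$ and the term $2\tau c\gamma\beta$ can be dropped. If $c>0$, then $q<0$, and the bound $\gamma\beta\le(1-2/p)/s$ from (2.4) shows that the last two terms have a nonpositive sum. In both cases, with $q^+=\max(q,0)$,
$$A_{\tau/p}\le hQ,\qquad Q=1-2\beta+2(1-1/p)\,q^+.\tag{2.6}$$

The function $Q$ can be positive, so we now average over the sphere. For a Lipschitz field $W$ that is $C^1$ away from one point, the divergence theorem on the sphere gives
$$\Big\langle\operatorname{div}W-e\cdot(DW)e-\frac{p-1}r\,e\cdot W\Big\rangle_r=0.$$
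Take $W=w(s)x$ with $w=h/s^2$. Then
$$\operatorname{div}W-e\cdot(DW)e=(p-1)w+(1-c^2)\,sw',\qquad sw'=\frac{2\gamma J}s-\frac{2ph}{s^2}.$$
Both $w$ and $sw'$ are bounded, so $W$ is Lipschitz. We obtain
$$\langle hP\rangle_r=-\Big\langle\frac{2\gamma J}s(1-c^2)\Big\rangle_r\le0,\qquad P=2py^2+\frac{p-1}r\,y-\frac{p+1}{s^2}.\tag{2.7}$$

We claim that, pointwise,
$$(3p+4)\,Q<2\tau r\,P.\tag{2.8}$$
Since $\tau^2\le\tau r\le1$, we have $\tau rP\ge2pq^2+(p-1)q-(p+1)\beta$. As $\beta\ge1$, it follows that
$$2\tau rP-(3p+4)Q\ge4pq^2+2(p-1)q-\frac{2(3p+4)(p-1)}p\,q^++p+2.$$
For $q<0$, the right side is positive because $(p-1)^2<4p(p+2)$. For $q\ge0$, it equals
$$4pq^2-\frac{4(p-1)(p+2)}p\,q+p+2,$$
which is positive because $(p-1)^2(p+2)=p^3-3p+2<p^3$. This proves (2.8).

By (2.6), (2.7) and (2.8), $\langle A_\kappa\rangle_r\le0$ for $0\le\kappa\le\tau/p$, and the inequality is strict unless $h$ vanishes on the sphere. Hence $d_\theta\le0$ for all $\theta$, and $d_\theta<0$ whenever $g(\theta)\ne0$. □

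## 3. Generalized Bayes estimators

Let $G(z)=\|z\|^{2-p}/((p-2)\omega)$. By the Riesz decomposition theorem [1, Chapter 4], the superharmonic priors are the nonzero functions
$$\pi=b+G*\Lambda,\tag{3.1}$$
where $b\ge0$ and $\Lambda=-\Delta\pi$ is a nonnegative measure with $\int(1+\|y\|)^{2-p}\Lambda(dy)<\infty$. With $u=G*f$ and $v=G*F$, we have
$$m=b+u*\Lambda,\qquad\nabla M=\nabla v*\Lambda,\qquad\Delta M=-F*\Lambda.\tag{3.2}$$
The next lemma, proved in Appendix A.2, does not require (M).

**Lemma 3.1.** *Let $f$ be bounded near $0$ and let $\pi$ be a superharmonic prior. Then $g$ in (1.2) is $C^1$ with bounded derivatives, and*
$$\|g\|\le(1-2/p)\sqrt{\mu_2}.\tag{3.3}$$
*Moreover,*
$$\sigma^2J(x)-\|g(x)\|^2=\frac1{m(x)}\int\Big\{\sigma^2F(\|x-y\|^2)+\psi(\|x-y\|)\,g(x)\cdot\frac{x-y}{\|x-y\|}\Big\}\Lambda(dy),\tag{3.4}$$
*where the second term in braces is $0$ at $y=x$.*

The integrand in (3.4) depends on the prior only through the vector $g(x)$, which (3.3) bounds uniformly over all priors. This is why no symmetry of $\pi$ is needed in the following form of (1.4).

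**Proposition 3.1.** *Under (M), every superharmonic prior satisfies*
$$\sigma^2J-\|g\|^2\ge\frac{2\sigma^2}p\,\frac{F*\Lambda}m\ge0.\tag{3.5}$$

*Proof.* By Lemma 2.1 and (3.3), $|\psi(r)|\,\|g(x)\|\le(1-2/p)\,\sigma^2F(r^2)$ for all $r$ and $x$. Insert this bound in (3.4). □

For spherically symmetric priors, unimodality gives more.

**Lemma 3.2.** *Assume that $f$ is nonincreasing and satisfies (M), and that $\mu_2=1$. If $\pi$ is a spherically symmetric superharmonic prior, then $g$ satisfies the hypotheses of Theorem 2.1.*

*Proof.* Regularity is given by Lemma 3.1. By symmetry, $g(x)=-\rho(s)x$ with $\rho=\gamma/s$. By (3.2) and the divergence theorem,
$$s^p\rho\,m=\frac1\omega\int_{B_s}F*\Lambda\,dx.\tag{3.6}$$
This quantity is nonnegative and nondecreasing in $s$. In particular $\gamma\ge0$.

Proposition 3.1 gives $J\ge p\gamma^2$. In terms of $\Phi=s^{p-1}\gamma$, this reads $\Phi'\ge p\,s^{1-p}\Phi^2$. If $\Phi(s)>0$, integrating $-(1/\Phi)'$ over $(s,\infty)$ gives $1/\Phi(s)\ge p\,s^{2-p}/(p-2)$. Hence $\gamma\le(1-2/p)/s$. It remains to prove
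$$\rho\le1-2/p\qquad\text{and}\qquad J\ge p\rho^2.\tag{3.7}$$

The measure $\Lambda$ is rotation invariant. By Newton's theorem (recalled in Appendix A.2), $\pi-b$ is a nonnegative mixture of the functions $\max(\|\theta\|,a)^{2-p}$, $a\ge0$. In the sense of distributions,
$$\operatorname{div}\big(\theta\max(\|\theta\|,a)^{2-p}\big)=\begin{cases}p\,a^{2-p},&\|\theta\|<a,\\2\,\|\theta\|^{2-p},&\|\theta\|>a.\end{cases}$$
Thus $\tilde\pi=\operatorname{div}(\theta\pi)$ is a nonincreasing function of $\|\theta\|$, and $2\pi\le\tilde\pi\le p\pi$.

The convolution $f*\tilde\pi$ is also radially nonincreasing. Indeed, both factors are mixtures of constants and indicators of centered balls, and the volume of the intersection of two balls is nonincreasing in the distance between their centers.

Put $N=(1-\rho)m$. Then $N(s)\,x=m(x)\delta_\pi(x)=(f*(\theta\pi))(x)$, and this field has divergence $f*\tilde\pi$. Therefore $pN(s)$ is the average of $f*\tilde\pi$ over $B_s$. It follows that $N$ is nonincreasing and that $pN\ge f*\tilde\pi\ge2m$. This is the first part of (3.7).

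Dividing (3.6) by $N$ shows that $s^p\rho/(1-\rho)$ is nondecreasing. Differentiation gives $p\rho+s\rho'-p\rho^2\ge0$. Since $J=p\rho+s\rho'$, this is the second part of (3.7). □

## 4. Bayes minimax estimators

We now state the main results.

**Theorem 4.1.** *Let $p\ge3$ and $\mu_2<\infty$, and assume (M). The following are equivalent.*

1. *$\delta_\pi$ is minimax for every superharmonic prior $\pi$.*
2. *$\delta_\pi$ is minimax for every finite mixture $\pi(\theta)=\sum_iw_i\|\theta-y_i\|^{2-p}$ with $w_i>0$ and $y_i\in\mathbb R^p$.*
3. *$F(t)/f(t)\ge\sigma^2/2$ for all $t\in(0,T)$.*

*When these conditions hold and $\pi$ is a nonconstant superharmonic prior, $d_\theta<0$ for every $\theta$.*

**Theorem 4.2.** *Let $p\ge3$ and $\mu_2<\infty$. Assume that $f$ is nonincreasing and satisfies (M). Then $\delta_\pi$ is minimax for every spherically symmetric superharmonic prior $\pi$, and it dominates $X$ unless $\pi$ is constant.*

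The necessity of condition 3 rests on the following proposition, which requires no monotonicity.

**Proposition 4.1.** *Let $f$ be bounded near $0$, with all moments $\mu_j$, $j\ge0$, finite. Suppose that, for some integer $n\ge1$,*
$$\int\|z\|^{2n-2}(\sigma^2f-2F)\,dz=\sigma^2\mu_{2n-2}-\frac{2\mu_{2n}}{p+2n-2}>0.\tag{4.1}$$
*Then $d_0>0$ for some finite mixture of translated harmonic priors.*

*Proof.* The equality in (4.1) is (2.1) with $W(z)=\|z\|^{2n-2}z$.

Let $H(z)=\operatorname{Re}(z_1+iz_2)^n$. This polynomial is harmonic and homogeneous, and $|H(z)|\le\|z\|^n$. For $L\ge2$, put $\eta=(p-2)/\{(p-2+2n)L^n\}$ and
$$\pi_L(\theta)=\begin{cases}1+\eta H(\theta),&\|\theta\|\le L,\\ (L/\|\theta\|)^{p-2}\big\{1+\eta\,(L/\|\theta\|)^{2n}H(\theta)\big\},&\|\theta\|>L.\end{cases}$$
The function $\pi_L$ is continuous, takes values in $(0,2]$, vanishes at infinity, and is harmonic off the sphere $\|\theta\|=L$. The jump of its radial derivative shows that $-\Delta\pi_L$ is the measure on that sphere with surface density
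$$L^{-1}\{p-2+(p-2+2n)\,\eta H\}\ge0.$$
So $\pi_L$ is a superharmonic prior with $b=0$.

Let $L\to\infty$, with $f$ and $n$ fixed. The mean value property and (2.1) give
$$E[H(x+Z)]=H(x),\qquad E[Z\,H(x+Z)]=\sigma^2\nabla H(x).$$
For $\|x\|\le L/2$, the difference $\pi_L(x+Z)-1-\eta H(x+Z)$ vanishes unless $R>L/2$, and its absolute value is then at most $3+(2R)^n$. All moments being finite, we have, uniformly in $\|x\|\le L/2$,
$$m(x)=1+\eta H(x)+O(\eta^3),\qquad\nabla M(x)=E[Z\,\pi_L(x+Z)]=\eta\sigma^2\nabla H(x)+O(\eta^3).$$
Since $|\eta H(x)|\le1/2$ on this ball,
$$g(x)=\eta\sigma^2\nabla H(x)-\eta^2\sigma^2H(x)\nabla H(x)+O\big(\eta^3(1+\|x\|)^{3n}\big).\tag{4.2}$$
For $\|x\|>L/2$, the quantity $\eta\|x\|^n$ is bounded below and $g$ is bounded by (3.3), both uniformly in $L$. Hence (4.2) holds on all of $\mathbb R^p$.

Insert (4.2) in $d_0=E\|g(Z)\|^2+2E[Z\cdot g(Z)]$. By (2.1),
$$E[Z\cdot\nabla H(Z)]=0,\qquad E[H(Z)\,Z\cdot\nabla H(Z)]=\int F\,\|\nabla H\|^2dz.$$
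Therefore
$$d_0=\eta^2\sigma^2\int(\sigma^2f-2F)\,\|\nabla H\|^2dz+O(\eta^3).$$
As $\|\nabla H\|^2$ is homogeneous of degree $2n-2$, the integral is a positive multiple of the one in (4.1). Thus $d_0>0$ for large $L$.

Fix such an $L$, and approximate $-\Delta\pi_L$ weakly by finitely supported nonnegative measures on the sphere. The kernels $u$ and $\nabla v$ are continuous (Appendix A.2), so the corresponding fields $g$ converge pointwise. They are uniformly bounded by (3.3). By dominated convergence, $d_0>0$ for one of these finite mixtures. □

*Proof of Theorem 4.1.* Clearly 1 implies 2.

Suppose that 3 fails. By (M), there is $t_0\in(0,T)$ such that $\sigma^2f>2F$ on $(t_0,T)$. On that interval $(\log F)'=-f/(2F)<-1/\sigma^2$ almost everywhere, so all moments are finite. Fix $t_1\in(t_0,T)$. The integral in (4.1) is at least
$$t_1^{\,n-1}\int_{t_1<\|z\|^2<T}(\sigma^2f-2F)\,dz-2\sigma^2t_0^{\,n-1},$$
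which is positive for large $n$. By Proposition 4.1, statement 2 fails.

Suppose that 3 holds. Then $f\le2F/\sigma^2$ almost everywhere, and (2.2) and (3.5) give
$$d_\theta\le-\frac2{\sigma^2}\int F(\|z\|^2)\,\big(\sigma^2J-\|g\|^2\big)(\theta+z)\,dz\le-\frac4p\int F(\|z\|^2)\,\frac{(F*\Lambda)(\theta+z)}{m(\theta+z)}\,dz\le0.$$
This proves 1. Moreover $(\log F)'\ge-1/\sigma^2$, so $F$ is positive everywhere. The last inequality is therefore strict when $\Lambda\ne0$. □

*Proof of Theorem 4.2.* The hypotheses and the conclusion are invariant under a change of scale, so we may take $\mu_2=1$. Apply Lemma 3.2 and Theorem 2.1. If $\pi$ is not constant, then $\Lambda\ne0$, and $g\not\equiv0$ by (3.6). □

**Remark 4.1.** If $T<\infty$, then $\mu_{2n}\le T\mu_{2n-2}$, and (4.1) holds for large $n$. So no compactly supported $f$ that is bounded near $0$ has the Stein property, whether or not it satisfies (M).

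## 5. Examples of sampling densities

In the first three examples $f$ is log-concave, so (M) holds.

**Example 1.** Let $f(t)\propto(1-t)^{A-1}\mathbb 1_{[0,1]}(t)$ with $A\ge1$, or $f(t)\propto\exp(-t^\alpha)$ with $\alpha>1$. Up to scale, these are Examples 1 and 2 of [8]. They are unimodal and have $\ell=0$.

By Theorem 4.2, every spherically symmetric superharmonic prior gives a minimax estimator. This includes $\|\theta\|^{-2k}$ for all $p\ge3$ and $0<k\le p/2-1$. For the uniform distribution on a ball in dimension $10$, the range is $k\le4$, compared with $k\le0.130$ in [8].

By Theorem 4.1, some finite mixture of translated harmonic priors does not give a minimax estimator, although each of its components does. For $\exp(-t^\alpha)$ this happens however close $\alpha$ is to the normal value $1$.

**Example 2.** For the Kotz density $f(t)\propto t^\alpha e^{-t/2}$ with $\alpha\ge0$, we have $\ell=1$ and $\sigma^2=1+2\alpha/p$. The Stein property holds if and only if $\alpha\le p/2$.

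**Example 3.** For the logistic density $f(t)\propto e^{-t}/(1+e^{-t})^2$, we have $F/f=(1+e^{-t})/2$. Hence $\ell=1/2$ and $\sigma^2=\int F\,dz\le1$. The Stein property holds in every dimension $p\ge3$.

**Example 4.** Up to scale, the Student density with $\nu>2$ degrees of freedom is $f(t)\propto(1+t)^{-(\nu+p)/2}$. Here $F/f=(1+t)/(\nu+p-2)$ is increasing, so (M) fails. Identity (3.4) still applies.

**Proposition 5.1.** *Let $f$ be the Student density with $\nu$ degrees of freedom, and let $p\ge3$.*

1. *If $\nu\ge2+\sqrt{p(3p-2)/2}$, then $f$ has the Stein property.*
2. *There is an absolute constant $C$ such that, if $\nu\ge3$ and $p\ge C\nu$, then for some $b>0$ the prior $b+\|\theta\|^{2-p}$ gives an estimator that is not minimax.*

*Proof.* Part 2 is proved in Appendix A.3. For part 1, note that $\operatorname{div}(zF)=f-(\nu-2)F$. It follows that $\sigma^2=1/(\nu-2)$ and $\psi(r)=-\sigma^2rF(r^2)$.

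Let $r=\|z\|$. By (A.3) and (A.4) below,
$$\sigma^2\|\nabla u(z)\|=\|\nabla v(z)\|-\psi(r)\ge\Big(\frac1p+\sigma^2\Big)rF(r^2),\qquad r\|\nabla u(z)\|\le(p-2)\,u(z).$$
Hence $r^2F(r^2)\le p(p-2)\,u(z)/(\nu+p-2)$.

Take $z=x-y$ and use $1-\xi\ge-\xi^2/4$. The integrand in (3.4) is at least
$$\sigma^2F(r^2)\big(1-r\|g(x)\|\big)\ge-\varepsilon\,\|g(x)\|^2u(x-y),\qquad\varepsilon=\frac{p(p-2)}{4(\nu-2)(\nu+p-2)}.$$
As $u*\Lambda\le m$, we obtain $\sigma^2J\ge(1-\varepsilon)\|g\|^2$.

Since $F\ge f/(\nu+p-2)$, the integrand in (2.2) is nonpositive if $2(1-\varepsilon)(\nu-2)\ge\nu+p-2$. This condition is equivalent to $(\nu-2)^2\ge p(3p-2)/2$. □

Student densities are unimodal, so part 2 also shows that (M) cannot be omitted from Theorem 4.2.

## 6. Concluding remarks

Under (M), the single number $\ell/\sigma^2$ decides whether Stein's theorem holds. It equals $1$ for the normal density, and the theorem holds exactly when it is at least $1/2$. Below this value, for unimodal densities, any superharmonic prior that fails to give a minimax estimator must lack spherical symmetry.

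We do not characterize the Stein property outside (M). Even for Student densities, Proposition 5.1 shows only that the number of degrees of freedom needed is of order $p$, and the exact boundary remains open. We also do not know whether unimodality is necessary in Theorem 4.2. It is used only to prove (3.7).

## Appendix

### A.1. Proof of Lemma 2.1

The density of $R$ is $\omega r^{p-1}f(r^2)$. Hence, for any $f$,
$$\omega F(r^2)=E[R^{2-p};R>r],\qquad p\int_{B_r}F\,dz=r^p\,E[R^2\max(R,r)^{-p}].\tag{A.1}$$

Under (M), $(\log F)'=-f/(2F)$ is bounded near $0$. So $F$ is bounded near $0$, and then so is $f$.

The function $F-\sigma^2f$ has integral zero. By (M), it changes sign at most once as the radius increases, and then from positive to negative. Therefore $\psi\ge0$.

By (A.1) and $E[R^2-\mu_2]=0$,
$$p\,\omega r^{p-1}\psi(r)=E\big[r^2(r/R)^{p-2}-(R^2-\mu_2);\,R>r\big].\tag{A.2}$$
Since $E[R^2-\mu_2;R>r]\ge0$, this gives $\psi(r)\le rF(r^2)/p$. That is the required bound when $r^2\le\mu_2$.

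If $r^2\ge\mu_2$, then $R^2-\mu_2\ge(r^2-\mu_2)(r/R)^{p-2}$ on $\{R>r\}$. The right side of (A.2) is then at most $\mu_2r^{p-2}\omega F(r^2)$, which gives $\psi(r)\le\sigma^2F(r^2)/r$.

Finally, the minimum of $r/p$ and $\sigma^2/r$ is at most their geometric mean $\sqrt{\mu_2}/p$. □

### A.2. Proof of Lemma 3.1

Newton's theorem states that the average of $\|z-y\|^{2-p}$ over $\|y\|=a$ is $\max(\|z\|,a)^{2-p}$. Let $r=\|z\|$. This theorem and (A.1) give
$$u(z)=\frac{E[\max(R,r)^{2-p}]}{(p-2)\,\omega},\qquad\nabla u(z)=-\frac{P(R\le r)}{\omega r^p}\,z,\tag{A.3}$$
$$\nabla v(z)=-\zeta(r)z,\qquad\zeta(r)=\frac1{\omega r^p}\int_{B_r}F\,dz=\frac{E[R^2\max(R,r)^{-p}]}{p\,\omega}\ge\frac{F(r^2)}p.\tag{A.4}$$
The resulting expression for $\nabla v/u$ is equivalent to the harmonic-prior formula of [12].

Since $f$ is bounded near $0$, the function $u$ lies between two positive multiples of $(1+r)^{2-p}$. Also, $\nabla u$ is continuous and is $O((1+r)^{1-p})$.

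The function $F$ is continuous and bounded, $\zeta=O((1+r)^{-p})$, and $r\zeta'=F-p\zeta$ tends to $0$ at the origin. So $\nabla v$ is $C^1$, with derivatives that are $O((1+r)^{-p})$.

Thus $\nabla u$, $\nabla v$ and $D\nabla v$ are continuous and bounded by a multiple of $u$. By the integrability condition on $\Lambda$, we may differentiate under the integral in (3.2). The resulting functions $\nabla m$, $\nabla M$ and $D\nabla M$ are continuous and bounded by a multiple of $m$. Hence $g$ is $C^1$ with bounded derivatives.

Next, $rR\le\max(R,r)^2$. The covariance inequality for monotone functions of $R$ gives
$$\|\nabla v(z)\|\le\frac{E[R\max(R,r)^{2-p}]}{p\,\omega}\le\frac{E[R]\;E[\max(R,r)^{2-p}]}{p\,\omega}\le\Big(1-\frac2p\Big)\sqrt{\mu_2}\;u(z).$$
Integrating against $\Lambda$ proves (3.3). The same bound on $E[R\max(R,r)^{2-p}]$ shows that the posterior mean converges absolutely.

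Finally, $J=(F*\Lambda+g\cdot\nabla m)/m$, so that
$$m\,(\sigma^2J-\|g\|^2)=\sigma^2F*\Lambda+g\cdot(\sigma^2\nabla m-\nabla M).$$
By (A.3) and (A.4), $\sigma^2\nabla u(z)-\nabla v(z)=\psi(r)\,z/r$. This proves (3.4). □

### A.3. Proof of part 2 of Proposition 5.1

Rescale so that $\mu_2=1$, and assume $p\ge4$. Then $R^2$ is distributed as $(\nu-2)\chi_p^2/(p\chi_\nu^2)$, with independent chi-square variables. The moment
$$E[R^{5/2}]=E\big[(\chi_p^2/p)^{5/4}\big]\Big(\frac{\nu-2}2\Big)^{5/4}\frac{\Gamma(\nu/2-5/4)}{\Gamma(\nu/2)}$$
is bounded uniformly in $p$ and $\nu\ge3$. So there is an absolute constant $K\ge2$ with $E[R^2;R\le K]\ge1/2$. Also, for $\epsilon>0$,
$$P(R\le\epsilon)\ge P(\chi_p^2\le2p)\,P(\chi_\nu^2\ge2\nu/\epsilon^2)\ge\tfrac12e^{-\nu/\epsilon^2},\tag{A.5}$$
because $\chi^2_\nu$ is stochastically larger than $\chi^2_2$.

Write $s=\|x\|$ and $U(x)=E[\max(R,s)^{2-p}]$. The prior $b+\|\theta\|^{2-p}$ gives
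$$g_b=\frac U{b+U}\,g_0,\qquad g_0(x)=-\varphi(s)\frac x{s^2},\qquad\varphi(s)=\Big(1-\frac2p\Big)\frac{s^2E[R^2\max(R,s)^{-p}]}{U(x)}.$$
Put $a=(p-2)/2$. Everywhere, $\|g_0\|\le1$ and $\sqrt U\le s^{-a}$. For $s\ge K$, we have $\varphi(s)\ge1/4$ and $\sqrt U\ge s^{-a}/2$.

Let $d_\theta(b)$ be the risk difference for $g_b$. Fubini's theorem and two beta integrals show that $\int_0^\infty d_\theta(b)\,b^{-1/2}db$ is a positive multiple of
$$I=E_\theta\big[\sqrt{U(X)}\,Y\big],\qquad Y=\|g_0(X)\|^2+4Z\cdot g_0(X)=\frac{\varphi(s)\,\{\varphi(s)-4Z\cdot X\}}{s^2},$$
where now $s=\|X\|$. It suffices to show that $I>0$ when $\|\theta\|=D:=K+1$. Note that $Y\ge-4R$, and that $K\le s\le K+2$ when $R\le1/8$. Let $0<\epsilon\le1/8$. We split the expectation into three parts.

*The event $\{R\le\epsilon,\ Z\cdot\theta\le0\}$.* Here $Z\cdot X\le1/64$ and $s^2\le D^2+\epsilon^2$. Hence $Y\ge1/(32(K+2)^2)$ and $\sqrt U\ge D^{-a}e^{-\epsilon p}/2$. The event has probability $P(R\le\epsilon)/2$.

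*The rest of $\{R\le1/8\}$.* Here $Y\ge0$ unless $Z\cdot X>1/16$. In the latter case,
$$s^2=D^2+2Z\cdot X-R^2\ge D^2+1/16.$$
The contribution to $I$ is therefore at least $-(D^2+1/16)^{-a/2}$.

*The event $\{R>1/8\}$.* Let $\mathcal A(r)$ be the average of $\|x\|^{-a}$ over the sphere of radius $r$ centered at $\theta$. Since $\Delta\|x\|^{-a}=-a^2\|x\|^{-a-2}$, the function $\mathcal A$ is nonincreasing, and it is at most the corresponding ball average. For $r\le1$, the derivative $\mathcal A'(r)$ is $r/p$ times the ball average of the Laplacian, so
$$\mathcal A'(r)\le-\frac{a^2r}{p(D+1)^2}\,\mathcal A(r).$$
As $E[R]\le1$, the contribution to $I$ is at least
$$-4\mathcal A(1/8)\ge-4D^{-a}\exp\Big(-\frac{a^2}{128\,p\,(D+1)^2}\Big).$$

Since $a\ge p/4$, the three estimates give absolute constants $c_1,c_2>0$, independent of $\epsilon$, such that
$$D^aI\ge c_1P(R\le\epsilon)\,e^{-\epsilon p}-5e^{-c_2p}.$$
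Take $\epsilon=\min(1/8,c_2/3)$. If $p\ge\nu/\epsilon^3$, then (A.5) gives
$$D^aI\ge\tfrac12c_1e^{-2c_2p/3}-5e^{-c_2p}.$$
This is positive once $p$ exceeds an absolute constant. Both requirements on $p$ follow from $p\ge C\nu$ when $C$ is large enough. □
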